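# Certifying Policies from Adaptive Logs in Offline-to-Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline dataset can serve two purposes in reinforcement learning (RL): finding a good policy, and verifying that the policy is good. Wagenmaker and Pacchiano (2023) showed that in a $d$-dimensional linear MDP both are possible once a concentrability coefficient falls below $1/\beta$, for a threshold $\beta$ linear in $d$. Their result allows adaptively collected data, but their algorithm enumerates exponentially many policies. We ask how much data verification needs when the learner may solve only polynomially many linear optimization problems over the actions.

Up to logarithmic and horizon factors, the threshold rises to $d^2$. We prove unconditionally, at constant confidence, that a verifiable learner whose data meets threshold $\beta$ can be forced either to make $\exp(\Omega(d^2/\beta))$ optimization calls or to collect $\Omega(d^2/\epsilon^2)$ online episodes. The latter is the minimax cost of learning with no data. We give an efficient algorithm that attains the threshold $d^2$ in every linear MDP, with no eigenvalue or explorability assumption. Finally, we locate the source of the extra factor. Any two of verifiability, efficiency and tolerance of adaptive logging are attainable at threshold $d$.

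## 1 Introduction

A learner that holds logged data must decide whether to deploy the policy it has computed or to pay for more interaction. To make this decision it needs a bound on the policy's suboptimality that it can compute itself.

Wagenmaker and Pacchiano (2023), henceforth WP, call such learning *verifiable*. Their offline-to-online concentrability coefficient measures how well the data covers the mean feature vector of each policy, relative to that policy's gap. They ask only that logged rewards and transitions follow the true MDP. The logger may choose its actions adaptively and may know the environment, as an expert would. Their algorithm, FTPedel, takes exponential time, and they ask whether an efficient algorithm can match it.

Under their coverage conditions, *finding* a good policy is easy, since least-squares value iteration does it. We therefore ask:

> Can an efficient learner also recognize that the data is sufficient, and does the answer depend on how the data was collected?

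We measure computation by calls to an oracle that maximizes a linear function over the actions. This operation is already needed to execute a greedy policy in a large action space.

### 1.1 Summary of Contributions

1. We prove a tradeoff between coverage, computation and online interaction (Theorem 1). It implies that any algorithm with the guarantee of FTPedel makes $\exp(\Omega(d/\log d))$ oracle calls. For bandits, the exponent is tight up to logarithms at every coverage level (Proposition 3). Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, a polynomial gap remains when the learner can read the oracle's code (Proposition 4).
2. We give an efficient verifiable algorithm with the optimal dependence on $d$ (Theorem 2). It does not need the minimum eigenvalue condition of WP.
3. We show that the gap closes if either verifiability or adaptive logging is given up (Theorem 5). A learner that merely allows for adaptive logging already pays the price on some non-adaptive logs (Theorem 6).

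Omitting logarithmic and horizon factors, the thresholds are as follows.

| Verifiable | Oracle-efficient | Adaptive logs allowed | Threshold $\beta$ |
|---|---|---|---|
| yes | no | yes | $d$ suffices (WP) |
| no | yes | yes | $d$ suffices (Theorem 5) |
| yes | yes | no | $d$ suffices (Theorem 5) |
| yes | yes | yes | $d^2$ is necessary and sufficient (Theorems 1, 2) |

The first three rows assume a minimum eigenvalue condition. Our hard instances satisfy it for small $\epsilon$.

Sections 2 and 3 cover related work and the setting. Sections 4 and 5 state the results, Section 6 describes the algorithm, and Section 7 lists open questions. Proofs are in the appendices.

## 2 Related Work

**Offline RL.** Pessimistic methods compete with any covered policy (Jin et al., 2021), and coverage of its mean features is enough (Zanette et al., 2021). They do not rule out a better policy that is uncovered. Optimistic bonuses do give certificates (Dann et al., 2019). In linear MDPs, however, the usual bonuses scale with $\mathbb E_\pi\|\phi\|_{\Lambda^{-1}}$, which can be arbitrarily larger than the quantity $\|\mathbb E_\pi\phi\|_{\Lambda^{-1}}$ used by WP. Katz-Samuels and Jamieson (2020) separate verifiable from unverifiable learning statistically. Our separation is computational.

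**Bridging Online and Offline RL.** FTPedel builds on Wagenmaker and Jamieson (2022). Efficient hybrid algorithms are known under other coverage notions (Song et al., 2023; Tan et al., 2024). Chandak et al. (2026) give Gaussian-width bounds for linear bandits with fixed-design logs, and leave adaptive logs and MDPs open.

**Adaptive Data and Randomized Exploration.** Adaptive designs can inflate the squared error of a linear estimate by a factor of $d$ (Khamaru et al., 2021; Lattimore, 2023). The threshold of WP already pays for this, and our factor is additional. A related loss appears in the regret bounds of efficient linear bandit algorithms (Dani et al., 2008; Agrawal and Goyal, 2013). Hamidi and Bayati (2020) show that Thompson sampling needs the variance inflation behind this loss. Our lower bound concerns verification and applies to all algorithms.

**Optimization Oracles.** Polynomially many oracle calls approximate the radius of a convex body only within about $\sqrt{d/\log d}$ (Brieden et al., 2001). We borrow the geometry of that result, a ball with a hidden spike. The geometry alone gives no lower bound here, because ordinary reward data points toward a rewarding spike. Our main construction is a compliant log that covers every direction and is nevertheless independent of the spike.

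## 3 Preliminaries

**Notation.** We write $\|x\|_A^2=x^\top Ax$ and let $\mathbb B^p$ be the Euclidean unit ball of $\mathbb R^p$. For singular $A$, the norm $\|x\|_{A^{-1}}$ is the limit under vanishing regularization. The letters $c,C$ denote positive universal constants.

### 3.1 Linear MDPs

Episodes have $H$ steps, start at a fixed state $s_1$, and have rewards in $[0,1]$. In a linear MDP (Jin et al., 2020),
$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad \mathbb E[r_h\mid s,a]=\langle\phi(s,a),\theta_h\rangle,$$
where $\phi(s,a)\in\mathbb B^d$, $\|\theta_h\|\le\sqrt d$ and $\||\mu_h|(\mathcal S)\|\le\sqrt d$.

A Markov policy $\pi$ has value $V^\pi$, gap $\Delta_\pi=V^\star-V^\pi$ and mean features $\phi_{\pi,h}=\mathbb E_\pi\phi(s_h,a_h)$. We set
$$\lambda^\star_{\min}=\min_h\sup_\pi\lambda_{\min}\big(\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\big).$$

### 3.2 Offline Data and Verifiability

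A *log* is a sequence of $n$ tuples $(h,s,a,r,s')$.

- It is *compliant* if, given the earlier tuples and $(h,s,a)$, the pair $(r,s')$ has the law prescribed by the MDP. This is Assumption 2 of WP.
- It is *non-adaptive* if all triples $(h,s,a)$ are fixed first and the outcomes are then drawn independently.

Let $\Lambda^h_{\rm off}$ be the sum of $\phi\phi^\top$ over the tuples at step $h$.

**Definition 3.1 (Coverage).** A log satisfies $\mathsf{Cov}(\epsilon,\beta)$ if
$$\max_h\sup_\pi\frac{\|\phi_{\pi,h}\|^2_{(\Lambda^h_{\rm off})^{-1}}}{\max\{\Delta_\pi,\epsilon\}^2}\le\frac1\beta .$$

The left side is the coefficient of WP with zero online episodes. One difference is that we take all Markov policies, where they take a finite class of softmax policies. Under $\mathsf{Cov}(\epsilon,\beta)$, their online complexity $T^h_{\sf o2o}$ is zero at every step.

**Definition 3.2 (Verifiability).** A learner reads the log, may collect online episodes, and either returns a policy or abstains. It is *$(\epsilon,\delta)$-verifiable* if, on every linear MDP and compliant log, it returns a policy of gap above $\epsilon$ with probability at most $\delta$.

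Every $(\epsilon,\delta)$-PAC verifiable algorithm in the sense of WP meets this definition.

**Definition 3.3 (Oracle access).** A call $\mathsf O(s,w)$ returns a maximizer of $a\mapsto\langle\phi(s,a),w\rangle$, chosen by a fixed measurable rule, together with its feature vector $\phi_w(s)$. The learner can use only actions that it has obtained from the log or the oracle. The returned policy may call the oracle too, and the calls in one test run of it are charged to the learner. A learner is *oracle-efficient* if it uses polynomially many calls and arithmetic operations.

Throughout, $\iota=C_0\log(2ndH/\delta)$ for a sufficiently large universal constant $C_0$.

## 4 Main Results

We begin with the lower bound.

**Theorem 1.** *Let $d\le\beta\le cd^2$ and $\epsilon\le c$. For every $(\epsilon,1/10)$-verifiable learner, there are a linear MDP with $H=1$ and $\lambda^\star_{\min}\ge c/\beta$, and a compliant log of size $O(d\beta/\epsilon^2)$, on which the following both hold with probability at least $1/2$:*

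1. *The log satisfies $\mathsf{Cov}(\epsilon,\beta)$, and $\lambda_{\min}(\Lambda^1_{\rm off})\ge cd/\epsilon^2$.*
2. *The learner does not return a policy within $cd^2/\epsilon^2$ online episodes and $\exp(cd^2/\beta)$ oracle calls.*

The minimax cost of learning a linear bandit with no offline data is of order $d^2/\epsilon^2$. An efficient learner may therefore have to pay this whole cost while holding nearly $d$ times more data than verification requires statistically.

*Proof sketch.* The action set is a small ball, possibly with one long spike, and the reward points along the spike. The logger first samples some auxiliary coordinates. From the noise in those samples it extracts signs that the learner cannot predict. It then measures each relevant coordinate jointly with an auxiliary one, using the extracted sign as a one-time pad. The design is well conditioned, but the log is independent of the spike's direction. To exclude the spike, the learner must search for it or learn its direction online. The full proof is in Appendix D.

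**Corollary 1.** *Any learner with the guarantee of Theorem 2 or Theorem 3 of WP makes $\exp(\Omega(d/\log d))$ oracle calls, with constant probability, on some instance with $H=1$ and $n,1/\epsilon,1/\lambda^\star_{\min}\le\mathrm{poly}(d)$.*

*Proof.* Take $\delta=1/10$ and $\epsilon=d^{-a}$ for a constant $a$. Their threshold is then $\beta=O(d\log d)$. Under item 1 of Theorem 1, their Theorem 2 allows only $\mathrm{poly}(d,\log(1/\epsilon))\,\epsilon^{-8/5}$ episodes. Their Theorem 3 allows none, provided $\lambda_{\min}(\Lambda^1_{\rm off})\ge d^2\beta$. For large $a$, the first bound is below $cd^2/\epsilon^2$ and the eigenvalue condition holds. ∎

### 4.1 Efficient Verification at the Optimal Threshold

**Theorem 2.** *Algorithm 1 uses no online episodes, $O(ndH\iota)$ oracle calls and polynomially many arithmetic operations. It outputs a policy $\hat\pi$ and a number $U$. On every linear MDP and compliant log, with probability at least $1-\delta$:*

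1. *$\Delta_{\hat\pi}\le U$.*
2. *$U\le\epsilon$ for every $\epsilon>0$ such that the log satisfies $\mathsf{Cov}(\epsilon,\,Cd^2H^9\iota^4)$.*

Returning $\hat\pi$ when $U\le\epsilon$ gives a verifiable learner. Theorem 1 shows that a polynomial number of calls requires $\beta=\Omega(d^2/\log d)$ when $1/\epsilon$ is polynomial in $d$. The dependence on $d$ is therefore optimal up to logarithms.

**Remark 4.1 (Fine-tuning).** Appending online episodes to a compliant log keeps it compliant. Running Algorithm 1 after $2^i$ episodes, with failure probability $\delta/(2i^2)$, gives a valid stopping rule for any exploration strategy. It stops no later than the first such check at which the combined data meets the threshold.

### 4.2 Trading Computation for Coverage

For bandits, the exponent in Theorem 1 is sharp up to logarithms across the whole range of $\beta$.

**Proposition 3.** *Let $H=1$ and $k\in\{1,\dots,d\}$. With $1+d\,5^k$ oracle calls, both conclusions of Theorem 2 can be achieved at threshold $Cd^2\iota/k$.*

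A polynomial separation also holds when nothing is hidden inside the oracle.

**Proposition 4.** *Fix $\eta>0$. Suppose a randomized polynomial-time learner uses no online episodes and is given polynomial-time programs for $\phi$ and $\mathsf O$. Suppose it is $(\epsilon,1/10)$-verifiable, and that on every instance the probability that it abstains while $\mathsf{Cov}(\epsilon,d^{3/2-\eta})$ holds is at most $1/10$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

## 5 The Cost of Adaptive Logging

The extra factor of $d$ needs both verifiability and adaptivity.

**Theorem 5.** *Let $\beta=CdH^5\iota^2$. There is an oracle-efficient offline procedure whose output $(\hat\pi,U)$ has each of the following properties with probability at least $1-\delta$.*

1. *On a compliant log, if $\mathsf{Cov}(\epsilon,\beta)$ holds and $\min_h\lambda_{\min}(\Lambda^h_{\rm off})\ge\beta/H^2$, then $\Delta_{\hat\pi}\le\epsilon$ and $U\le\epsilon$.*
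2. *On a non-adaptive log, $\Delta_{\hat\pi}\le U$ whatever the coverage.*

The procedure is a form of randomized value iteration (Osband et al., 2016; Zanette et al., 2020). Item 1 gives unverifiable learning from any compliant log. The two items together give verifiable learning when the log is promised to be non-adaptive.

One might hope for a learner that is valid on all compliant logs and needs the larger threshold only when the log really is adaptive. No such learner exists.

**Theorem 6.** *Let $d\le\beta\le cd^2/\log d$ and $\epsilon\le c/d$. For every $(\epsilon,1/10)$-verifiable learner, there are a linear MDP with $H=1$ and a non-adaptive log satisfying $\mathsf{Cov}(\epsilon,\beta)$ with the following property. With probability at least $1/2$, the learner does not return a policy using only the log and $\exp(cd^2/(\beta\log d))$ oracle calls.*

For an efficient learner, a reliable promise about how the data was collected can thus be worth a factor of nearly $d$ in data.

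## 6 Algorithm Description

Let $(\phi_i,r_i,s_i')$ range over the tuples at step $h$. For a function $f$ on states, define
$$\Lambda_h=\Lambda^h_{\rm off}+\tfrac1dI,\qquad \hat\theta_h=\Lambda_h^{-1}\sum_i\phi_ir_i,\qquad \hat\mu_hf=\Lambda_h^{-1}\sum_i\phi_if(s_i'),\qquad \mu_hf=\int f\,d\mu_h .$$
For $x\in\mathbb R^d$, let $\bar x=(x,0,\dots,0)$ be the block vector of the length required by context. All quantities with index $H+1$ are zero.

**Algorithm 1.** Set $R=27H^{5/2}\sqrt{d\iota}$ and $J=\lceil dH\iota\rceil$. For $h=H,\dots,1$:

1. Over $u=(u_h,\dots,u_H)$, minimize
$$L_h(u)=\sum_{j\ge h}\Big(\big\|u_j-\hat\theta_j-\hat\mu_j(b_{j+1}+\psi_{j+1}^\top u_{j+1})\big\|^2_{\Lambda_j}+\|u_j\|^2\Big).$$
Let $u^\top M_hu$ be the quadratic part of $L_h$, so that $M_h\succeq I$.
2. Round the first block of the minimizer to the nearest point $\hat w_h$ of $(nd)^{-1}\mathbb Z^d$. Set $\hat\pi_h(s)=\mathsf O(s,\hat w_h)$ and $\psi_h=\phi_{\hat w_h}$.
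3. For $k\le J$, draw a fresh standard Gaussian vector $g^{h,k}$ and set $u^{h,k}=RM_h^{-1/2}g^{h,k}$.
4. Define
$$b_h(s)=\frac8J\sum_{k=1}^J\min\Big\{H,\ \max_a\big\langle\phi(s,a)-\psi_h(s),\,\hat w_h+u_h^{h,k}\big\rangle\Big\}.$$

Finally, let $\tilde y$ minimize $L_1$ with every $\hat\theta_j$ replaced by zero. Output $\hat\pi$ and
$$U=b_1(s_1)+\psi_1(s_1)^\top\tilde y_1+R\,\big\|\overline{\psi_1(s_1)}\big\|_{M_1^{-1}}.$$

The functions $\psi_h$ and $b_h$ are evaluated only at $s_1$ and at logged next states, using $J+1$ calls each.

The bonus $b_h(s)$ bounds the loss from choosing the wrong action at $s$. It involves only differences between actions, so uncertainty shared by all actions costs nothing. Its expectation can be bounded by comparing policies that differ at a single step, which is why coverage of mean features suffices. Each summand has $O(d)$ parameters, and averaging the summands costs nothing in the concentration bound.

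Step 1 is a penalized form of the joint critic of Zanette et al. (2021). Golowich and Moitra (2024) use Gaussian averages of maxima as bonuses for online exploration.

## 7 Conclusion

We have determined how the coverage needed for efficient verification depends on the dimension. Three questions remain.

**Efficient Exploration.** Theorem 2 decides when to stop. It does not give an oracle-efficient way to collect the missing data at the rate $T^h_{\sf o2o}$.

**Explicit Action Sets.** When the oracle's code is available, our bounds leave the threshold between $d^{3/2}$ and $d^2$.

**Horizon Dependence.** We have not optimized the factor $H^9$.

## A Technical Results

Let $\Gamma=(dH\iota)^5$ and $\mathcal W=(nd)^{-1}\mathbb Z^d\cap\Gamma\mathbb B^d$. Let $\mathcal F$ consist of the functions
$$s\mapsto\mathrm{clip}_{[-1,1]}\Big(\max_a\langle\phi(s,a),u\rangle+\langle\phi_w(s),u'\rangle\Big),\qquad u,u'\in\Gamma\mathbb B^d,\ w\in\mathcal W .$$

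Since $\|\phi_i\|_{\Lambda_h^{-1}}\le1$ and $\Lambda_h\preceq(n+1)I$, every bounded $f$ satisfies
$$\|(\hat\mu_h-\mu_h)f\|_{\Lambda_h}\le\int|f|\,d\nu_h,\qquad \nu_h=\sum_i\delta_{s_i'}+\sqrt{n+1}\sum_{l=1}^d|\mu_{h,l}|. \tag{A.1}$$
The measure $\nu_h$ has mass at most $3nd$.

**Lemma A.1.** *On a compliant log, with probability at least $1-\delta/4$, for all $h$ and $f\in\mathcal F$,*
$$\|\hat\theta_h-\theta_h\|_{\Lambda_h}\le\sqrt{d\iota},\qquad\|(\hat\mu_h-\mu_h)f\|_{\Lambda_h}\le\sqrt{d\iota}.$$

*Proof.* Fix $f$. The variables $\eta_i=f(s_i')-\langle\phi_i,\mu_hf\rangle$ are conditionally centered and 1-subgaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability $1-\delta'$,
$$\Big\|\sum_i\phi_i\eta_i\Big\|^2_{\Lambda_h^{-1}}\le d\log(1+n)+2\log(1/\delta').$$
The ridge term adds at most $\|\mu_hf\|/\sqrt d\le1$ to the error. Rewards are treated in the same way.

Take a union bound over $h$, over $w\in\mathcal W$, and over $1/(6nd)$-nets for $u$ and $u'$. The logarithm of the number of cases is $O(d\log(\Gamma ndH))$. By (A.1), passing from the nets to all of $\mathcal F$ adds at most 1. The claim follows for large $C_0$. ∎

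The next bound improves by about $\sqrt d$ on applying Lemma A.1 one column at a time.

**Lemma A.2.** *On the event of Lemma A.1, for every $h$ and $w\in\mathcal W$, the matrix $E$ defined by $Ey=\Lambda_h^{1/2}(\hat\mu_h-\mu_h)(\phi_w^\top y)$ satisfies $\|E\|_F\le2\sqrt d\,\iota$.*

*Proof.* Let $y$ be a uniform sign vector, so that $\|E\|_F^2=\mathbb E\|Ey\|^2$. Split $\phi_w^\top y$ into its clipping at $\pm\sqrt\iota$ and a remainder. The clipped part lies in $\sqrt\iota\,\mathcal F$ and contributes at most $\sqrt d\,\iota$.

For each $s$, the variable $\phi_w(s)^\top y$ is 1-subgaussian. The remainder at $s$ therefore has $L^2$ norm at most $2e^{-\iota/4}$. By (A.1) and Minkowski's inequality, the remainder contributes at most $6nd\,e^{-\iota/4}\le1$. ∎

## B Proof of Upper Bound

Write $D_\pi=\Delta_\pi+\epsilon$. The condition $\mathsf{Cov}(\epsilon,\beta)$ implies
$$\|\phi_{\pi,h}\|_{\Lambda_h^{-1}}\le D_\pi/\sqrt\beta\qquad\text{for all }\pi,h. \tag{B.1}$$

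### B.1 The Good Event

Define $E_jy=\Lambda_j^{1/2}(\hat\mu_j-\mu_j)(\psi_{j+1}^\top y)$. We work on the event of Lemma A.1, together with the following statements for all $h$, $k$ and $j\ge h$.

- **(G1)** For every vector $x$, at least $J/8$ indices $k$ satisfy $\langle x,g^{h,k}\rangle\ge\|x\|$.
- **(G2)** $\|g^{h,k}\|\le\sqrt{dH\iota}$.
- **(G3)** $\|E_ju^{h,k}_{j+1}\|\le R\sqrt\iota\,\|E_j\|_F$.

Each halfspace in (G1) has Gaussian measure above $0.158$, and halfspaces have VC dimension at most $dH+1$. So (G1) follows from uniform convergence.

Statements (G2) and (G3) are Gaussian tail bounds. For (G3), note that $E_j$ is determined before $g^{h,k}$ is drawn, and that $u^{h,k}$ has covariance at most $R^2I$. The whole event has probability at least $1-\delta$.

### B.2 Validity of the Certificate

Define recursively
$$w_j=\theta_j+\mu_j\bar V_{j+1},\qquad\bar V_j=b_j+\psi_j^\top w_j .$$
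Then $\bar V$ is the true value function of $\hat\pi$ for the reward $r+b$. Since $0\le b_j\le8H$, both $\bar V_j$ and $\phi^\top w_j$ take values in $[0,B]$, where $B=9H^2$. Also $\|w_j\|\le2B\sqrt d$.

**Lemma B.1.** *For each $h$, the vector $w_h-\hat w_h$ is the first block of some $e^h$ with $\|e^h\|_{M_h}\le R$. Moreover, $\hat w_h\in\mathcal W$ and $\|\hat w_h+u_h^{h,k}\|\le\Gamma$.*

*Proof.* We use backward induction. For $j\ge h$, the hypothesis shows that $b_{j+1}/(8H)$ is an average of members of $\mathcal F$, and that $\psi_{j+1}^\top w_{j+1}/B\in\mathcal F$. Lemma A.1 and the triangle inequality give
$$\|w_j-\hat\theta_j-\hat\mu_j\bar V_{j+1}\|_{\Lambda_j}\le(1+8H+B)\sqrt{d\iota}\le2B\sqrt{d\iota}.$$
Hence $w=(w_h,\dots,w_H)$ has $L_h(w)\le8HB^2d\iota$. If $\tilde u$ is the minimizer, then
$$\|w-\tilde u\|^2_{M_h}=L_h(w)-L_h(\tilde u)\le8HB^2d\iota .$$
Rounding the first block moves $\tilde u$ by at most 1 in this norm. Since $R=3B\sqrt{Hd\iota}$, the first claim follows. The norm bounds follow from $M_h\succeq I$ and (G2). ∎

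**Lemma B.2.** *Let $\mathcal B=\sum_h\mathbb E_{\hat\pi}b_h(s_h)$. Then*
$$\Delta_{\hat\pi}\le\mathcal B\le U\le\mathcal B+2R\,\|\overline{\psi_1(s_1)}\|_{M_1^{-1}}.$$

*Proof.* Fix $s,a,h$ and let $x=\phi(s,a)-\psi_h(s)$. By Lemma B.1 and (G1), at least $J/8$ indices $k$ satisfy
$$\langle x,w_h-\hat w_h\rangle\le R\|\bar x\|_{M_h^{-1}}\le\langle x,u_h^{h,k}\rangle .$$
Every summand of $b_h$ is nonnegative, so $b_h(s)\ge\min\{H,\langle x,w_h\rangle\}$. Since $\psi_h^\top w_h\ge0$,
$$\bar V_h(s)\ge\min\Big\{H,\ \max_a\langle\phi(s,a),w_h\rangle\Big\}.$$
Backward induction gives $\bar V_h\ge V_h^\star$. As $\bar V_1(s_1)=V^{\hat\pi}+\mathcal B$, we obtain $\Delta_{\hat\pi}\le\mathcal B$.

Now let $y_j=\mu_j(b_{j+1}+\psi_{j+1}^\top y_{j+1})$, so that $\mathcal B=b_1(s_1)+\psi_1(s_1)^\top y_1$. The proof of Lemma B.1 with zero rewards gives $\|y-\tilde y\|_{M_1}\le R$. Cauchy–Schwarz gives the other two inequalities. ∎

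This proves item 1 of Theorem 2.

### B.3 Completing the Proof

Assume $\mathsf{Cov}(\epsilon,\beta)$ with $\sqrt\beta\ge8100\,H^{9/2}d\iota^2$, and put $\kappa=1/(100H)$. Let $\Pi_h$ be the set of policies that agree with $\hat\pi$ at steps $h,\dots,H$. These sets increase with $h$.

**Lemma B.3.** *Let $\pi\in\Pi_{h+1}$. If $\|u\|_{M_h}\le R$, or if $u=u^{h,k}$, then $|\langle\phi_{\pi,h},u_h\rangle|\le\kappa D_\pi$.*

*Proof.* Let $\zeta_j=u_j-\mu_j(\psi_{j+1}^\top u_{j+1})$. For $j\ge h$, the policy $\pi$ follows $\hat\pi$ at step $j+1$, so
$$\langle\phi_{\pi,j},\mu_j(\psi_{j+1}^\top u_{j+1})\rangle=\langle\phi_{\pi,j+1},u_{j+1}\rangle .$$
Telescoping gives $\langle\phi_{\pi,h},u_h\rangle=\sum_{j\ge h}\langle\phi_{\pi,j},\zeta_j\rangle$. By the definition of $M_h$,
$$\sum_{j\ge h}\|\zeta_j\|_{\Lambda_j}\le\sqrt H\,\|u\|_{M_h}+\sum_{j\ge h}\|E_ju_{j+1}\|\le3HR\sqrt d\,\iota^{3/2}=81H^{7/2}d\iota^2 .$$
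In the first case, the second inequality uses $\|u_{j+1}\|\le R$ and Lemma A.2. In the second case it uses (G2), (G3) and Lemma A.2. Now apply (B.1). ∎

**Lemma B.4.** *For every $h$ and $\pi\in\Pi_h$, we have $\mathbb E_\pi b_h(s_h)\le24\kappa D_\pi$.*

*Proof.* We use backward induction. Fix $k$. Let $\pi'\in\Pi_{h+1}$ agree with $\pi$, except that it plays $\mathsf O(s,\hat w_h+u_h^{h,k})$ at step $h$. Put $x=\phi_{\pi',h}-\phi_{\pi,h}$.

The two policies reach step $h$ with the same state distribution, and each is greedy there for its own vector. With Lemma B.3, this gives
$$0\le-\langle x,\hat w_h\rangle\le\langle x,u_h^{h,k}\rangle\le\kappa(D_\pi+D_{\pi'}). \tag{B.2}$$
Applying Lemma B.3 to $e^h$ as well, we get $-\langle x,w_h\rangle\le2\kappa(D_\pi+D_{\pi'})$.

By the definition of $w_h$,
$$\langle x,w_h\rangle=D_\pi-D_{\pi'}+\sum_{j>h}\big(\mathbb E_{\pi'}b_j(s_j)-\mathbb E_\pi b_j(s_j)\big).$$
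The induction hypothesis for $\pi'$ and the bound $b_j\ge0$ now yield
$$D_{\pi'}\le D_\pi+24H\kappa D_{\pi'}+2\kappa(D_\pi+D_{\pi'}).$$
Hence $D_{\pi'}\le2D_\pi$.

Under $\pi$, the $k$th summand of $b_h$ has expectation at most $\langle x,\hat w_h+u_h^{h,k}\rangle$. By (B.2), this is at most $3\kappa D_\pi$. Summing over $k$ and multiplying by $8/J$ proves the claim. ∎

*Proof of Theorem 2, item 2.* Lemmas B.2 and B.4 give $\mathcal B\le0.24(\mathcal B+\epsilon)$, so $\mathcal B\le\epsilon/3$. By Lemma B.3,
$$R\,\|\overline{\psi_1(s_1)}\|_{M_1^{-1}}=\sup_{\|u\|_{M_1}\le R}\langle\phi_{\hat\pi,1},u_1\rangle\le\kappa D_{\hat\pi}\le\epsilon/75 .$$
Lemma B.2 gives $U\le\epsilon$. ∎

### B.4 Proof of Proposition 3

Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. Let $\mathcal N$ be the union of $1/2$-nets of the blocks' unit spheres, chosen so that $|\mathcal N|\le d\,5^k$. For every $x$,
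$$\max_{g\in\mathcal N}\langle g,x\rangle\ge\frac{\|x\|}{2\sqrt{\lceil d/k\rceil}} .$$
Put $\rho=2\sqrt{\lceil d/k\rceil d\iota}$. Output $\hat a=\mathsf O(s_1,\hat\theta_1)$ and
$$U=\max_{g\in\mathcal N}\max_a\big\langle\phi(s_1,a)-\phi(s_1,\hat a),\ \hat\theta_1+\rho\Lambda_1^{-1/2}g\big\rangle .$$
On the event of Lemma A.1, taking $a$ optimal shows that $U\ge\Delta_{\hat a}$.

If $\mathsf{Cov}(\epsilon,400\rho^2)$ holds, then (B.1) gives $\Delta_{\hat a}\le(\Delta_{\hat a}+2\epsilon)/20$. Each term in $U$ is then at most $\Delta_{\hat a}-\Delta_a+(D_a+D_{\hat a})/10\le\epsilon$. ∎

## C Proof of Theorem 5

Set $\sigma=3H^{3/2}\sqrt\iota$, $\rho=\sigma\sqrt{d\iota}$, $\beta=(20H\rho)^2$ and $\lambda_0=\beta/H^2$. If some $\lambda_{\min}(\Lambda^h_{\rm off})$ is below $\lambda_0$, output any policy and $U=\infty$.

**The procedure.** Otherwise, for $k=0,\dots,\lceil\iota\rceil$, compute
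$$w_h^k=\hat\theta_h+\hat\mu_hV^k_{h+1}+\zeta_h^k,\qquad V_h^k(s)=\max_a\langle\phi(s,a),w_h^k\rangle .$$
The vector $\zeta_h^0$ rounds $w_h^0$ to $(nd)^{-1}\mathbb Z^d$, so $\|\zeta_h^0\|_{\Lambda_h}\le1$. For $k\ge1$, the vectors $\zeta_h^k\sim N(0,\sigma^2\Lambda_h^{-1})$ are independent.

Let $\hat\pi$ be greedy for $w^0$, with features $\psi_h$. Define $\hat\phi_1=\psi_1(s_1)$, and define $\hat\phi_{h+1}$ by $\langle\hat\phi_{h+1},y\rangle=\langle\hat\phi_h,\hat\mu_h(\psi_{h+1}^\top y)\rangle$ for all $y$. Output $\hat\pi$ and
$$U=\max_kV_1^k(s_1)-V_1^0(s_1)+\rho\sum_h\|\hat\phi_h\|_{\Lambda_h^{-1}} .$$

We work on the event of Lemma A.1 and the event that all $\|\zeta_h^k\|_{\Lambda_h}\le\rho$. Let $\xi_h^k=\hat\theta_h-\theta_h+(\hat\mu_h-\mu_h)V^k_{h+1}$.

Backward induction gives $\|\xi_h^k\|_{\Lambda_h}\le\rho$ and $\|V_h^k\|_\infty\le2(H-h+1)$. The first bound holds because $V^k_{h+1}/(2H)\in\mathcal F$. The second follows from $\|\xi_h^k+\zeta_h^k\|\le2\rho/\sqrt{\lambda_0}\le1$.

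The recursion is exact value iteration in the true MDP with perturbed rewards. Therefore
$$V_1^k(s_1)=\max_\pi\Big\{V^\pi+\sum_h\langle\phi_{\pi,h},\xi_h^k+\zeta_h^k\rangle\Big\}, \tag{C.1}$$
and $\hat\pi$ attains the maximum for $k=0$.

**Item 1.** By (B.1), the sum in (C.1) is at most $D_\pi/10$ in absolute value. So $|V_1^k(s_1)-V^\star|\le\epsilon/10$ and $\Delta_{\hat\pi}\le2\epsilon/9$.

To bound $\hat\phi_h$, fix $y_h$ with $\|y_h\|_{\Lambda_h}\le1$. For $j<h$, let
$$y_j=\hat\mu_j(\psi_{j+1}^\top y_{j+1}),\qquad\xi_j'=(\hat\mu_j-\mu_j)(\psi_{j+1}^\top y_{j+1}).$$
Backward induction with Lemma A.1 gives
$$\|\xi_j'\|_{\Lambda_j}\le2\sqrt{d\iota/\lambda_0}\le\frac1H,\qquad\|\psi_j^\top y_j\|_\infty\le\Big(1+\frac{h-j}H\Big)\lambda_0^{-1/2}.$$
It follows that
$$\langle\hat\phi_h,y_h\rangle=\langle\phi_{\hat\pi,h},y_h\rangle+\sum_{j<h}\langle\phi_{\hat\pi,j},\xi_j'\rangle\le2D_{\hat\pi}/\sqrt\beta .$$
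Hence $U\le\epsilon/5+D_{\hat\pi}/10\le\epsilon$.

**Item 2.** Telescoping along the vectors $\hat\phi_h$ and applying Lemma A.1,
$$V_1^0(s_1)-V^{\hat\pi}=\sum_h\big\langle\hat\phi_h,\ \hat\theta_h-\theta_h+\zeta_h^0+(\hat\mu_h-\mu_h)V^{\hat\pi}_{h+1}\big\rangle\le\rho\sum_h\|\hat\phi_h\|_{\Lambda_h^{-1}} .$$
It remains to show that $V_1^k(s_1)\ge V^\star$ for some $k$.

Let $a_h=\|\phi_{\pi^\star,h}\|_{\Lambda_h^{-1}}$. On a non-adaptive log, $V^k_{h+1}$ is independent of the outcomes at step $h$. Apply Hoeffding's inequality to its clipping at $\pm2H$, and bound the ridge bias by $(1+2H)a_h$. With probability $1-\delta/4$, this gives $|\langle\phi_{\pi^\star,h},\xi_h^k\rangle|\le3H\sqrt\iota\,a_h$ for all $h,k$.

For $k\ge1$, the sums $\sum_h\langle\phi_{\pi^\star,h},\zeta_h^k\rangle$ are independent centered Gaussians with standard deviation at least $3H\sqrt\iota\sum_ha_h$. With probability at least $1-0.85^\iota$, one of them is at least its standard deviation. For that $k$, (C.1) gives $V_1^k(s_1)\ge V^\star$. ∎

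## D Lower Bounds

### D.1 The Instances

Let $p=\lfloor(d-1)/9\rfloor$ and $q=d-1-p$. The hypotheses force $d$ to be large, so $8p\le q\le9p$. For parameters $r\le1/2$ and $1\le L\le\log d$, set
$$\gamma=\frac{20\epsilon}{\sqrt p},\qquad W=\frac1{8\sqrt q},\qquad g=r\gamma,\qquad m=\Big\lfloor\frac1{256Lg^2}\Big\rfloor .$$
For $\epsilon\le c$ we have $m\ge1/(512Lg^2)$.

There is one state. An action is a pair $(x,y)\in\mathcal X\times r\mathbb B^q$, with feature vector $\frac12(1,x,y)$. For $v\in\{\pm1\}^p$ and $\xi\in[-W,W]^q$, its reward is Bernoulli with mean
$$\tfrac12+\gamma\langle x,v\rangle+\langle y,\xi\rangle\in[\tfrac14,\tfrac34].$$
The *plain* instance has $\mathcal X=r\mathbb B^p$. The *spiked* instance has $\mathcal X=r\mathbb B^p\cup\{v/\sqrt p\}$, and its oracle breaks ties in favor of the ball. Both satisfy the normalization of Section 3.1. We allow the learner to know $r$ and to use every action of the plain instance freely.

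In the spiked instance, an action with $x\in r\mathbb B^p$ has gap at least $10\epsilon$. By Markov's inequality, an $\epsilon$-optimal policy plays such an action with probability at most $1/10$. So every $(\epsilon,1/10)$-verifiable learner satisfies
$$\mathbb P_{\rm spiked}\big[\text{a policy is returned and its test run has }x\in r\mathbb B^p\big]\le\tfrac15 . \tag{D.1}$$

### D.2 A Covering Log That Hides the Spike

Draw $v$ and $\xi$ independently and uniformly. For $X\in\{0,1\}^m$ with $S$ ones, define
$$f(z,X)=\frac{\mathbf 1\{|z|\le W\}}{2W}\big(\tfrac12+rz\big)^S\big(\tfrac12-rz\big)^{m-S},$$
$$G=\Big\{(z,X):\ |z|\le W-\gamma,\ \ \big|S-m(\tfrac12+rz)\big|\le\frac1{16g}\Big\}.$$
The function $f$ is the joint density of $\xi_j$ and $m$ rewards of the action $(0,re_j)$.

**Lemma D.1.** *On $G$, we have $f(z\pm\gamma,X)\ge f(z,X)/2$. The $f$-probability $\varrho$ of $G^c$ satisfies $\varrho\le2e^{-2L}+480\epsilon\le1/2$.*

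*Proof.* Let $a=\frac12+rz$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$\log\frac{f(z\pm\gamma,X)}{f(z,X)}\ge-\frac{g|S-ma|}{a(1-a)}-16mg^2\ge-\frac13-\frac1{16}>-\log2 .$$
The first condition in $G$ fails with probability $\gamma/W\le480\epsilon$. By Hoeffding's inequality, the second fails with probability at most $2e^{-2L}$. ∎

The logger knows $(v,\xi)$ and proceeds as follows.

1. It plays $(0,0)$ a total of $mq$ times.
2. For each $j\le q$, it plays $(0,re_j)$ a total of $m$ times and observes the rewards $X_j$.
3. It privately draws independent labels $\sigma_j\in\{-1,0,1\}$, with
$$\mathbb P[\sigma_j=\pm1\mid\xi_j,X_j]=\frac{(f\mathbf 1_G)(\xi_j\mp\gamma,X_j)}{4f(\xi_j,X_j)} .$$
By Lemma D.1, each of these two probabilities is at most $1/2$.
4. Let $j(1),\dots,j(p)$ be the first $p$ indices with a nonzero label, and put $t_i=v_i\sigma_{j(i)}$. For each $i$, it plays $(-t_ire_i,\ re_{j(i)})$ a total of $m$ times.

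If fewer than $p$ labels are nonzero, we say that the logger *fails*, and it plays $(0,0)$ throughout stage 4.

For fixed $(v,\xi)$, every action is chosen before its reward is drawn and every reward is recorded. The log is therefore compliant on both instances.

Put $z_j=\xi_j-\sigma_j\gamma$. Let $Z$ consist of the log, all the $z_j$, and the labels not used in stage 4.

**Lemma D.2.** *The law of $Z$ given $v$ does not depend on $v$. The logger fails with probability at most $e^{-p/4}$.*

*Proof.* The triples $(\sigma_j,z_j,X_j)$ are independent of one another and of $v$. For either sign $\sigma$, the joint density of $(\sigma_j=\sigma,z_j,X_j)$ is $f\mathbf 1_G/4$. So, given all the triples $(|\sigma_j|,z_j,X_j)$, the nonzero labels are independent uniform signs. The same is then true of the $t_i$ together with the unused nonzero labels, whatever $v$ is.

The mean reward in stage 4 is
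$$\tfrac12+r(\xi_{j(i)}-\gamma t_iv_i)=\tfrac12+rz_{j(i)},$$
which does not involve $v$. This proves the first claim.

Each label is nonzero with probability $(1-\varrho)/2\ge1/4$, and $q\ge8p$. A Chernoff bound gives the second claim. ∎

**Lemma D.3.** *Suppose the logger does not fail. On the plain instance, the log satisfies $\mathsf{Cov}(\epsilon,\ p/(C_1Lr^2))$ for a universal $C_1\ge4$. Also $\lambda_{\min}(\Lambda^1_{\rm off})\ge mr^2/16$.*

*Proof.* Coverage is invariant under invertible linear maps, so use the coordinates $(1,x/r,y/r)$. At a vector $(\tau,a,b)$, the quadratic form of the design equals $m(S_0+S_1+S_2)$, where
$$S_0=q\tau^2,\qquad S_1=\sum_j(\tau+b_j)^2,\qquad S_2=\sum_i(\tau+b_{j(i)}-t_ia_i)^2 .$$
We have $\tau^2\le S_0$, $\|b\|^2\le2S_0+2S_1$ and $\|a\|^2\le2S_1+2S_2$. The design matrix is thus at least $(m/4)I$.

Every feature vector of the plain instance has squared norm at most 3 in these coordinates. Hence
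$$\|\phi_{\pi,1}\|^2_{(\Lambda^1_{\rm off})^{-1}}\le12/m\le C_1Lr^2\epsilon^2/p .$$
Returning to the original coordinates loses a factor of at most $4/r^2$ in the least eigenvalue. ∎

### D.3 Proof of Theorem 1

Choose $r^2=p/(C_1L\beta)$. For $d\le\beta\le cd^2/L$, we have $r\le1/2$ and $r^2p\ge60$. Let $T=cd^2/\epsilon^2$ and $Q=e^{r^2p/4}$.

Run the learner and then one test run of its policy. Abort before exceeding $T$ learning episodes or $Q$ calls. Define two events.

- $\mathcal E$: a policy is returned and the experiment is not aborted.
- $\mathcal H$: some call has an $x$-block $w$ with $\langle w,v\rangle>r\sqrt p\,\|w\|$.

The plain and spiked experiments coincide until such a call is made. By (D.1),
$$\mathbb P_{\rm plain}[\mathcal E]\le\mathbb P_{\rm plain}[\mathcal H]+\tfrac15 . \tag{D.2}$$

From now on, consider the plain instance, whose oracle does not depend on $(v,\xi)$. Add the learner's random seed to $Z$, and let $Y$ be the online transcript.

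Given $Z$, the vector $v$ is uniform by Lemma D.2. It determines the remaining parameters through $\xi_{j(i)}=z_{j(i)}+\gamma t_iv_i$. Flipping $v_i$ therefore changes the mean reward of $(x,y)$ by $2\gamma|x_i+t_iy_{j(i)}|$, with the second term absent if the logger failed. The squares of these changes sum to at most $16r^2\gamma^2$.

Let $P_v$ be the law of $Y$ given $(Z,v)$, and let $v^{\oplus i}$ be $v$ with coordinate $i$ flipped. The coordinates of $v$ are independent given $Z$, so
$$I(v;Z,Y)\le\sum_iI(v_i;Y\mid v_{-i},Z)\le\sum_i\mathbb E\,\mathrm{KL}(P_v\,\|\,P_{v^{\oplus i}})\le86\,Tr^2\gamma^2 .$$
The last step uses the chain rule and the bound $\mathrm{kl}(a,b)\le\frac{16}3(a-b)^2$ for Bernoulli means in $[\frac14,\frac34]$.

The calls are functions of $(Z,Y)$. If $v$ were independent of $(Z,Y)$, Hoeffding's inequality would bound the probability of $\mathcal H$ by $Qe^{-r^2p/2}=e^{-r^2p/4}$. The data-processing inequality, applied to the indicator of $\mathcal H$, now gives
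$$\mathbb P_{\rm plain}[\mathcal H]\le\frac{86\,Tr^2\gamma^2+\log2}{r^2p/4}\le\frac1{10}$$
for small enough $c$. With (D.2),
$$\mathbb P_{\rm plain}[\mathcal E]\le\tfrac3{10}. \tag{D.3}$$

Take $L=1$. By averaging, there is a fixed $(v,\xi)$ for which, with probability at least $1/2$, the logger does not fail and $\mathcal E$ does not occur. Lemma D.3 gives item 1, and $Q\ge\exp(cd^2/\beta)$ gives item 2.

The log has $m(2q+p)=O(d\beta/\epsilon^2)$ tuples. Playing uniformly from a design that did not fail shows that $\lambda^\star_{\min}\ge r^2/(32d)\ge c/\beta$. ∎

### D.4 Proof of Theorem 6

Take $L=\log d$ and $T=0$, so that (D.3) still holds. Consider a second experiment on the plain action set.

- The mean reward is $\frac12+\langle y,\xi\rangle$, with $\xi$ uniform.
- The indicators $|\sigma_j|$ are fair coins and the $t_i$ are uniform signs, all drawn in advance.
- We set $z_j=\xi_j$.

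This log is non-adaptive.

In both experiments, the log is generated by the same rule from the independent triples $(|\sigma_j|,X_j,|\sigma_j|z_j)$. The marginal law of $X_j$ is also the same. On $\{|\sigma_j|=1\}$, the density of $(z_j,X_j)$ is $f\mathbf 1_G/2$ in the first experiment and $f/2$ in the second. So the laws of each triple are at total variation distance $\varrho/2$.

For $\epsilon\le c/d$, the two logs are therefore within distance $q\varrho/2\le1/10$. The oracles are identical, so (D.3) gives $\mathbb P[\mathcal E]\le2/5$ in the second experiment.

At least $p$ of the coins equal 1 with probability at least $9/10$. Conditioning on this and averaging, we find a fixed $\xi$ and a fixed design with $\mathbb P[\mathcal E]\le1/2$. The proof of Lemma D.3 depends only on the design, so this log satisfies $\mathsf{Cov}(\epsilon,\beta)$. ∎

### D.5 Proof of Proposition 4

We use the weighted decoder of Guruswami and Sudan (1999). It takes nonnegative integer weights $A$ on $\mathbb F\times\mathbb F$, for a finite field $\mathbb F$. It lists all polynomials $P$ of degree at most $k$ with $\sum_\alpha A(\alpha,P(\alpha))>\sqrt k\,\|A\|_2$. Its running time is polynomial in $|\mathbb F|$ and the total weight.

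**The instance.** Take a 3-CNF formula on $k$ variables. Let $\mathbb F$ have characteristic 2 and the smallest size $F\ge\max\{16k,k^{1/\eta}\}$. Set
$$p=F^2,\qquad d=9p+1,\qquad r=2\sqrt{k/F},\qquad L=1,\qquad\epsilon=c .$$
For $a\in\{0,1\}^k$, let $P_a$ be the polynomial with coefficients $a$. Identifying field elements with bit strings, define $v(a)\in\{\pm1\}^p$ by
$$v(a)_{\alpha,u}=(-1)^{\langle u,P_a(\alpha)\rangle}.$$
Add to $\mathcal X=r\mathbb B^p$ one point named by each assignment $a$. This point is $v(a)/\sqrt p$ if $a$ satisfies the formula, and 0 otherwise. The feature map is computable in polynomial time.

**The oracle.** Let the $x$-block $w$ of a query be a unit vector. Let $\hat w(\alpha,\cdot)$ be the orthonormal Walsh transform of its part indexed by $\alpha$. Then $\|\hat w\|_2=1$ and
$$\langle w,v(a)\rangle/\sqrt p=F^{-1/2}\sum_\alpha\hat w(\alpha,P_a(\alpha)).$$
The point $v(a)/\sqrt p$ beats the ball only if this sum exceeds $2\sqrt k$.

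In that case, the weights $A=\lfloor F\max\{\hat w,0\}\rfloor$ give $P_a$ a total weight above $F(2\sqrt k-1)\ge\sqrt k\,\|A\|_2$. So the decoder lists every point that can beat the ball. Checking the listed assignments against the formula implements $\mathsf O$ in polynomial time, to any requested precision.

**The reduction.** Sample the log of Appendix D.2 with $v=(1,\dots,1)$ and uniform $\xi$. This takes polynomial time, up to negligible total variation error. Run the learner. Answer "unsatisfiable" if it returns a policy whose test run has $x\in r\mathbb B^p$, and "satisfiable" otherwise.

Suppose the formula is unsatisfiable. Then the instance is plain. By Lemmas D.2 and D.3, with probability $1-o(1)$ the log meets the threshold $F^3/(4C_1k)$, which exceeds $d^{3/2-\eta}$ for large $k$. The answer is correct with probability at least $9/10-o(1)$.

Suppose instead that $a$ satisfies the formula. By Lemma D.2, the sampled log has the same law as the log for $v=v(a)$. On that instance every action with $x\in r\mathbb B^p$ has gap at least $10\epsilon$, so (D.1) applies. The answer is correct with probability at least $4/5-o(1)$.

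Hence 3-SAT is in $\mathsf{BPP}$. ∎
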